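# Termination of the multidirectional Wolfe stopping rule: sharp thresholds for the gradient method on strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the accumulated displacement of an inner iteration ever satisfies the angle condition (parameter $\rho$) and Wolfe's conditions (parameters $\alpha<\beta$) at the starting point. For the gradient method with short steps on smooth strongly convex functions, and $\rho\le\sqrt\beta$, failure first becomes possible at a condition number of order $\rho^{-(2-\beta)/(1-\beta)}$, already in the plane. For quadratics and a short constant step, the exponent changes to $2/\log_2\frac{2}{1+\beta}$. Both orders are exact up to factors polynomial in $1/\beta$ and $1/(1-\beta)$. For short steps on strongly convex quadratics of a given dimension we find the exact threshold for $\rho$. It yields a mesh-independent criterion for control problems with linear dynamics and a convex quadratic terminal cost that is bounded below.

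AMS Subject Classification: 65K10, 90C25, 49M37.

## 1 INTRODUCTION

Gómez and Romero [4] proved global convergence for descent algorithms whose steps satisfy an angle condition with parameter $\rho$ and the two conditions of Wolfe [10], with parameters $\alpha<\beta$. A line search can always supply such a step [4, Lemma 1]. For their optimal control algorithm they also propose a multidirectional alternative [4, step 5.2b and Remark 3]: run an inner method on the discrete problem until its *accumulated* displacement passes the three tests. They do not ask whether this ever happens. The line search lemma does not decide it, because the inner iterates leave the ray.

In this paper we answer that question for the gradient method with short steps (Definition 2). For smooth strongly convex functions with condition number $\kappa$, and $\rho\le\sqrt\beta$, the rule is safe up to $\kappa$ of order $\rho^{-(2-\beta)/(1-\beta)}$ and no further. Thus Wolfe's curvature parameter appears as an exponent. Quadratics are not the worst case: for a constant step, their sharp exponent is strictly larger. On strongly convex quadratics in dimension $n$, the rule always stops if and only if $\rho^2\le\tau(\beta)^{n-1}$, for an explicit function $\tau$. We also give two results on other inner methods, without claiming sharp exponents for them.

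The closest earlier estimates that we know concern the end of the inner iteration. The direction to the minimizer makes an angle with the negative gradient whose cosine is at least $2\sqrt\kappa/(1+\kappa)$. This is Kantorovich's inequality [5] for quadratics, and follows from [7, Theorem 2.1.12] in general. It covers $\kappa$ up to order $\rho^{-2}$, whereas both exponents above exceed 2 and tend to infinity as $\beta\to1$. Mahajan et al. [6] obtain the angle condition for the displacement of a linearly convergent inner solver when $\rho<1/\kappa$. Wen and Goldfarb [9] add a test to the inner line search so that an accumulated multigrid correction remains a descent direction. Counterexamples such as [1, 2] concern the convergence of a sequence of accepted steps, rather than the existence of one.

## 2 TERMINATION THEORY

Let $X$ be a real Hilbert space, $f\in C^1(X)$ and $\nabla f(x_0)\ne0$. We fix $0<\rho<1$ and $0<\alpha<\beta<1$, and put

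$$\varepsilon=1-\beta,\qquad P=\frac1{1-\beta},\qquad g=\log_2\frac2{1+\beta}.$$

Then $P+1=(2-\beta)/(1-\beta)$. Since $1-g=\log_2(1+\beta)>\beta$, we have $2<P+1<2/g$. From $\log(1/b)\le(1-b)/b$ we also get

$$b^{1/(1-b)}\ge b/e,\qquad 0<b<1. \tag{1}$$

**Definition 1** *A point $x=x_0+s$, $s\neq0$, is acceptable if it satisfies the following $\rho$-, $\alpha$- and $\beta$-conditions:*

$$\cos\theta(x):=\frac{-\langle\nabla f(x_0),s\rangle}{\|\nabla f(x_0)\|\,\|s\|}\ge\rho,$$

$$f(x)\le f(x_0)+\alpha\langle\nabla f(x_0),s\rangle,\qquad \langle\nabla f(x),s\rangle\ge\beta\langle\nabla f(x_0),s\rangle .$$

*The rule stops on a sequence $x_0,x_1,\dots$ if some $x_k$ is acceptable. We write $\theta_k=\theta(x_k)$.*

**Definition 2** *$\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. The constants need not be the best ones for $f$. A gradient iteration $x_{k+1}=x_k-h_k\nabla f(x_k)$ has short steps if*

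$$0<h_kL\le\min\left\{1,\frac{2(1-\alpha)}{1+\alpha^2}\right\},\qquad \sum_k h_k=\infty .$$

For $\alpha\le\sqrt2-1$ the bound is simply $h_k\le1/L$.

The three conditions are invariant under translation and scaling. In the proofs we therefore assume, unless stated otherwise, that $x_0=0$, $f(0)=0$, $L=1$, and that $d=-\nabla f(0)$ is a unit vector. We denote

$$v_k=-\nabla f(x_k),\quad w_k=d-v_k,\quad a_k=\langle d,x_k\rangle,\quad r_k=\|x_k\|,\quad D_k=-f(x_k).$$

The conditions become $a_k\ge\rho r_k$, $D_k\ge\alpha a_k$ and $\langle v_k,x_k\rangle\le\beta a_k$.

### 2.1 Strongly Convex Functions

We use the standard inequality for convex functions with 1-Lipschitz gradient [7, Theorem 2.1.5]:

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2 .$$

Applied to the pair $0,x_k$ in both orders, it gives

$$\langle v_k,x_k\rangle+\tfrac12\|w_k\|^2\le D_k\le a_k-\tfrac12\|w_k\|^2. \tag{2}$$

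Applied to consecutive iterates with $h_k\le1$, it gives the known decrease estimate (see [8])

$$D_{k+1}-D_k\ge\tfrac{h_k}2\left(\|v_k\|^2+\|v_{k+1}\|^2\right)\ge\|v_{k+1}\|\,\|x_{k+1}-x_k\|. \tag{3}$$

It also gives $\|v_k-v_{k+1}\|^2\le h_k\langle v_k-v_{k+1},v_k\rangle$, so $\|v_{k+1}\|\le\|v_k\|\le1$.

**Lemma 1** *For a gradient iteration with short steps on $f\in\mathcal F_{\mu,L}$, there is a first index $K\ge1$ at which the $\beta$-condition holds. The point $x_K$ also satisfies the $\alpha$-condition.*

**Proof.** By (3) and strong convexity, step $k$ multiplies $f-\min f$ by at most $1-\mu h_k$. Hence $x_k$ converges and $v_k\to0$. Since $a_k\ge D_k\ge D_1>0$ for $k\ge1$, the index $K$ exists.

Put $k=K-1$, $h=h_k$ and $v=v_k$. We have $\langle v,x_k\rangle\ge\beta a_k\ge\alpha a_k$, also when $k=0$. Now use (2), the descent inequality $D_K\ge D_k+h(1-h/2)\|v\|^2$, and $a_K=a_k+h\langle d,v\rangle$. They give

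$$2(D_K-\alpha a_K)\ge1-2(1+\alpha h)\langle d,v\rangle+(1+2h-h^2)\|v\|^2 .$$

The step bound implies $(1+\alpha h)^2\le1+2h-h^2$. The right side is therefore at least $\|d-(1+\alpha h)v\|^2\ge0$. □

It remains to estimate the angle at $x_K$.

**Theorem 1** *Let $\rho\le\sqrt\beta$ and*

$$\kappa\le\frac{\beta^{5/2}}{13(1-\beta)}\;\rho^{-\frac{2-\beta}{1-\beta}} .$$

*Then $x_K$ is acceptable for every gradient iteration with short steps on every $f\in\mathcal F_{\mu,L}$.*

**Proof.** For $k<K$ we have $\langle v_k,x_k\rangle\ge\beta a_k\ge0$. Together with (2), this gives

$$\|w_k\|^2\le\langle w_k,x_k\rangle\le\varepsilon a_k,\qquad D_k\ge\beta a_k,\qquad r_k\|v_k\|\ge\beta D_k. \tag{4}$$

It also shows that $\Delta_k=r_{k+1}-r_k$ lies in $[0,1]$.

If $k<K$ and $r_k<1$, then $\|d-v_k\|^2\le1-\beta$. Therefore

$$2\langle d,v_k\rangle\ge\beta+\|v_k\|^2\ge2\sqrt\beta\,\|v_k\| .$$

Let $j$ be the first index for which $r_j\ge1$ or $j=K$. Summing over the steps before $j$ gives $a_j\ge\sqrt\beta\,r_j$. If $j=K$, Lemma 1 finishes the proof.

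Suppose $j<K$, and put $q_k=D_k/r_k\le1$. Then $q_j\ge\beta^{3/2}$. For $j\le k\le K-2$, (3) and (4) give $D_{k+1}-D_k\ge\beta q_{k+1}\Delta_k$, that is,

$$\frac{q_k}{q_{k+1}}\le1+\varepsilon\frac{\Delta_k}{r_k}.$$

Since $\Delta_k\le1$,

$$\frac{\Delta_k}{r_k}\le\frac{\Delta_k}{r_{k+1}}+\frac1{r_k}-\frac1{r_{k+1}}\le\log\frac{r_{k+1}}{r_k}+\frac1{r_k}-\frac1{r_{k+1}} .$$

Write $q=q_{K-1}$ and $r=r_{K-1}$. Taking logarithms, summing, and using $r_j\ge1$, we obtain $q\ge\beta^{3/2}(er)^{-\varepsilon}$.

Strong convexity and (4) give $r^2/\kappa\le\langle w_{K-1},x_{K-1}\rangle\le\varepsilon qr/\beta$, so $r\le\varepsilon\kappa q/\beta$. With (1) and $e^{5/2}<13$,

$$q^{P+1}\ge\frac{\beta^{3P/2+1}}{e\,\varepsilon\kappa}\ge\frac{\beta^{5/2}}{13\,\varepsilon\kappa}\ge\rho^{P+1}.$$

For the last step, put $k=K-1$ and $\ell=h_k\|v_k\|$. We have

$$\langle d,v_k\rangle=\tfrac12\left(1+\|v_k\|^2-\|w_k\|^2\right)\ge\|v_k\|-\tfrac12\|w_k\|^2 .$$

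The right inequality in (2) and $h_k\le1$ now give

$$a_K\ge D_k+\ell\ge q(r+\ell)\ge\rho\,r_K .$$

Lemma 1 supplies the other two conditions. □

The next theorem shows that this exponent is sharp. Its proof borrows two familiar devices: Moreau envelopes as worst-case functions (the Huber function in [3]), and planar convex sets described through their normals, as in [1].

**Theorem 2** *Let*

$$\kappa\ge\frac{550}{\beta^2(1-\beta)^{5/2}}\;\rho^{-\frac{2-\beta}{1-\beta}} .$$

*Then there are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$, a nonstationary point $x_0$, and a closed convex set $T\ni x_0$ such that:*

*i) $x-h\nabla f(x)\in T$ for all $x\in T$ and $0\le h\le1/L$;*

*ii) no point of $T$ is acceptable.*

*In particular, the rule stops on no gradient iteration from $x_0$ with steps at most $1/L$.*

**Proof.** Put

$$Y=\frac1{\beta\rho},\qquad\nu=Y^{-P-1},\qquad\mu=\frac{\nu}{200P^{5/2}},\qquad L=1+\mu .$$

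By (1), $L/\mu\le1+200e\,P^{5/2}\beta^{-2}\rho^{-P-1}$, which is below the stated bound. By scaling, it suffices to treat these $\mu$ and $L$.

For $t\in\mathbb R$, write $y=\sqrt{1+t^2}$ and define

$$S(t)=6y^P+\nu y^{2P+1}-3,\qquad C=\{(a,b):\ ta-b\le S(t)\ \text{ for all }t\}.$$

The function $S$ is smooth, strictly convex and superlinear, and $C$ is the epigraph of its conjugate. The boundary points of $C$ are thus $p(t)=(S',\,tS'-S)$, with unique outer unit normal $(t,-1)/y$. Since $S\ge3y$, both $0$ and $d=(1,0)$ belong to $C$.

Let $\Pi$ be the projection onto $C$, and set $x_0=0$,

$$f(x)=-\langle d,x\rangle+\tfrac\mu2\|x\|^2+\tfrac12\operatorname{dist}(x+d,C)^2,\qquad T=C\cap\{b\ge0\}.$$

Then $f\in\mathcal F_{\mu,L}$ and

$$\nabla f(x)=-d+\mu x+z,\qquad z=x+d-\Pi(x+d).$$

In particular $\nabla f(0)=-d$.

i) The second coordinate of $z$ is nonpositive, so $\Pi(x+d)\in T$ whenever $x\in T$. The point

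$$x-h\nabla f(x)=(1-hL)\,x+h\,\Pi(x+d)+h\mu\cdot0$$

is then a convex combination of points of $T$.

ii) Let $x=(a,b)\in T$ satisfy $r=\|x\|>0$ and $a\ge\rho r$. We must show that the $\beta$-condition fails, that is,

$$\mu r^2<\varepsilon a-\langle z,x\rangle . \tag{5}$$

First use the constraint of $C$ with $t>0$ and $y=Y$. Put $c=t/Y=\sqrt{1-\beta^2\rho^2}\ge\sqrt\varepsilon$. Since $b\le cr$,

$$7Y^P\ge S(t)\ge ta-b\ge cr(1/\beta-1)\ge\varepsilon^{3/2}r .$$

Thus $\mu r\le7\varepsilon/(200Y)<\varepsilon\rho$, and

$$\mu r^2<\varepsilon a. \tag{6}$$

This proves (5) when $z=0$.

Suppose $z\ne0$. Now let $t$ be defined by $\Pi(x+d)=p(t)$, and let $u=(u_1,u_2)=(t,-1)/y$. Then $z=\|z\|u$. As $x\in C$,

$$0\ge\langle u,x-p(t)\rangle=\|z\|-u_1 .$$

Hence $t>0$, and $z=su_1u$ for some $0<s\le1$. Substituting $x=p(t)-d+su_1u$ and

$$S'=\frac t{y^2}\left(6Py^P+(2P+1)\nu y^{2P+1}\right),$$

we find

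$$\varepsilon a-u_1\langle u,x\rangle=\varepsilon S'-\frac{tS+\varepsilon}{y^2}+\beta(1-s)u_1^2\ \ge\ \nu u_1y^{2P}+\frac{3t-\varepsilon}{y^2}.$$

Since $p(t)\in T$ and $S\ge3$,

$$S\le tS'\le(2P+1)u_1^2(S+3)\le6Pu_1^2S .$$

So $u_1\ge(6P)^{-1/2}$ and $3t\ge3u_1\ge\varepsilon$. Consequently

$$\varepsilon a-u_1\langle u,x\rangle\ge\frac{\nu y^{2P}}{\sqrt{6P}}>0. \tag{7}$$

The vector $d-u_1u$ has norm $1/y$, and (7) implies $\langle d-u_1u,x\rangle>\beta a\ge\beta\rho r$. Therefore $y<Y$, which gives $\nu y^{2P+1}\le y^P$ and $S'\le9Py^{P-1}$.

Moreover $0\le a\le S'$ and $0\le b\le tS'$, so $r\le yS'\le9Py^P$. Since $81/200<1/\sqrt6$, (7) yields

$$\mu r^2<\varepsilon a-u_1\langle u,x\rangle .$$

Adding $s$ times this inequality to $1-s$ times (6) proves (5). □

**Remark 1** The set $T$ also contains the gradient flow from $x_0$, which is a limit of gradient polygons. It is invariant under proximal steps of any size $h>0$ as well. Indeed, the proximal point of $x\in T$ is the fixed point of

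$$x'\mapsto\frac{x+h\Pi(x'+d)}{1+hL},$$

a contraction of $T$ into itself. Mixing proximal steps, gradient steps of size at most $1/L$, and averages of iterates therefore never makes the rule stop on this function.

### 2.2 Quadratic Functions

Let $X$ be finite dimensional and $f(x)=-\langle d,x\rangle+\frac12\langle Hx,x\rangle$. Let $1\ge\lambda_1>\dots>\lambda_n\ge\mu$ be the distinct eigenvalues of $H$, and $\omega_i$ the squared norm of the component of $d$ in the $i$-th eigenspace. For steps $h_j\le1$, put

$$t_k=\sum_{j<k}h_j,\qquad\pi_{ik}=\prod_{j<k}(1-h_j\lambda_i),\qquad\psi_{ik}=\frac{1-\pi_{ik}}{\lambda_it_k}=\frac1{t_k}\sum_{j<k}h_j\pi_{ij}.$$

Both $\pi_{ik}$ and $\psi_{ik}$ lie in $[0,1]$. They are nondecreasing in $i$ and nonincreasing in $k$.

The components of $v_k$ and $x_k$ are those of $d$ multiplied by $\pi_{ik}$ and $t_k\psi_{ik}$ respectively. Hence the $\beta$-condition *fails* at $k\ge1$ exactly when

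$$\sum_i\omega_i\psi_{ik}(\pi_{ik}-\beta)>0. \tag{8}$$

With $M_k=\sum_i\omega_i\psi_{ik}$, we also have

$$\cos^2\theta_k=\frac{M_k^2}{\sum_i\omega_i\psi_{ik}^2}\ge\frac{M_k}{\psi_{nk}}\ge\max\{M_k,\omega_n\}. \tag{9}$$

We will use the functions

$$\psi(\xi)=\frac{1-e^{-\xi}}\xi,\qquad F(\xi)=\psi(\xi)(e^{-\xi}-\beta)=2\psi(2\xi)-(1+\beta)\psi(\xi).$$

The function $\psi$ is decreasing, $\psi(0)=1$, and $\psi(\xi)\ge\max\{1-\xi/2,\ 1/(1+\xi)\}$.

**Theorem 3** *Consider the gradient iteration with a given short constant step.*

*i) If $\kappa\le\frac\beta4\rho^{-2/g}$, the rule stops for every finite dimensional quadratic in $\mathcal F_{\mu,L}$ and every nonstationary $x_0$.*

*ii) If $\kappa\ge1000\,\beta^{-2}(1-\beta)^{-4}\rho^{-2/g}$, it fails to stop for some such quadratic and some such $x_0$.*

**Proof.** i) Let $h$ be the step. Then $2\psi_{i,2k}=\psi_{ik}(1+\pi_{ik})$, so (8) is equivalent to $M_{2k}>2^{-g}M_k$.

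For $j=\lceil\varepsilon/h\rceil$, the bound $\pi_{ik}\ge1-kh$ gives

$$M_j\ge1-(j-1)h/2\ge1-\varepsilon/2=2^{-g}.$$

Let $l\ge0$ be least with $2^lj\ge K$. Doubling $l$ times gives $M_K\ge M_{2^lj}\ge2^{-g(l+1)}$.

If $l\ge1$, then (8) holds at $k=2^{l-1}j$, so $\beta<\pi_{nk}\le e^{-hk/\kappa}$. It follows that

$$2^{l-1}\varepsilon\le hk<\kappa\log(1/\beta)\le\kappa\varepsilon/\beta .$$

Thus $2^{l+1}\le4\kappa/\beta$, which is also true when $l=0$. By (9), $\cos^2\theta_K\ge(4\kappa/\beta)^{-g}\ge\rho^2$, and Lemma 1 applies.

ii) Since $0<g<1$ and $2^{1-g}=1+\beta$, we have $\int_0^\infty F(\xi)\,d(\xi^g)=0$. The function $F$ changes sign once, from positive to negative. Its integral against $d(\xi^g)$ over every interval $[0,b]$, $0<b<\infty$, is therefore positive. Also $F\le\varepsilon$, and

$$F(\xi)\ge(1-\xi/2)(\varepsilon-\xi)\ge2^{-g}\varepsilon\qquad\text{for }0\le\xi\le\varepsilon^2/3 .$$

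Put $R=500\,\beta^{-2}\varepsilon^{-4}\rho^{-2/g}$, $\xi_0=h/R$ and $B=4/\varepsilon^2$. Let $\sigma$ be the measure $d(\xi^g)$ on $[\xi_0,h]$, plus an atom of mass $(2\xi_0)^g$ at $\xi_0$. We claim that

$$\int F(k\xi)\,d\sigma>0\qquad\text{for }1\le k\le\frac{\varepsilon^2}{3\xi_0}, \tag{10}$$

$$Z:=\int\psi\,d\sigma>(h/2)^g,\qquad\int\min\{1,B\xi_0/\xi\}\,d\sigma<\frac{(2B\xi_0)^g}{1-g}. \tag{11}$$

In (10) the atom contributes at least $\varepsilon\xi_0^g$, so the integral is at least $\int_0^hF(k\xi)\,d(\xi^g)>0$. Similarly, $\psi(\xi_0)\ge2^{-g}$ gives

$$Z\ge\int_0^h(1-\xi/2)\,d(\xi^g)>h^g(1-g/2)\ge(h/2)^g .$$

Extending the last integral in (11) to infinity bounds it by $\xi_0^g\left(2^g-1+B^g/(1-g)\right)$, which is less than the stated value.

Now (10) and (11) are finitely many strict inequalities for integrals of continuous functions. They remain true when the continuous part of $\sigma$ is replaced by a fine Riemann sum. So assume that $\sigma$ consists of finitely many atoms $\xi_i$ with masses $\sigma_i$, including the original atom. Define

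$$\lambda_i=\frac{1-e^{-\xi_i}}h\in\left[\frac1{2R},1\right],\qquad\omega_i=\frac{\psi(\xi_i)\sigma_i}Z .$$

Then $\pi_{ik}=e^{-k\xi_i}$ and $\psi_{ik}=\psi(k\xi_i)/\psi(\xi_i)$. By (8) and (10), the $\beta$-condition fails whenever $k\xi_0\le\varepsilon^2/3$.

For all larger $k$ we have $1-e^{-k\xi_0}\ge1/B$, and hence $\psi(k\xi)\le\psi(k\xi_0)\min\{1,B\xi_0/\xi\}$ for $\xi\ge\xi_0$. In the formula for $\cos^2\theta_k$ in (9), keep only the atom at $\xi_0$ in the denominator. Then (11) gives

$$\cos^2\theta_k\le\frac{(4B^2/R)^g}{(1-g)^2}\le\left(\frac{64e^2}{\beta^2\varepsilon^4R}\right)^g<\rho^2 .$$

Here we used $(1-g)^{1/g}\ge\beta/e$, which follows from (1). No iterate is acceptable. □

When the dimension is fixed and $\kappa$ is unrestricted, the threshold can be found exactly. Define

$$\Lambda=\max_{\xi>0}\frac{(1-e^{-\xi})(\beta-e^{-\xi})}{\xi}=-\min F,\qquad\tau=\tau(\beta)=\frac\Lambda{\Lambda+1-\beta}.$$

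Let $\xi_*$ attain the maximum. Then $e^{-\xi_*}<\beta$ and $\psi(\xi_*)\ge\Lambda/\beta$. The next lemma shows that a discrete step cannot jump over this maximum.

**Lemma 2** *If all steps are at most 1 and $\lambda_it_{k-1}<\xi_*\le\lambda_it_k$, then $\psi_{ik}(\beta-\pi_{ik})\ge\Lambda$.*

**Proof.** Let $Q(\pi)=(1-\pi)(\beta-\pi)$. We have $Q(e^{-\xi})\le\Lambda\xi$, with equality and equal derivatives at $\xi_*$. The tangent to the convex function $Q$ at $e^{-\xi_*}$ therefore gives

$$Q(\pi)\ge\Lambda\left(\xi_*+1-\pi e^{\xi_*}\right).$$

Put $s=\xi_*-\lambda_it_{k-1}$ and $\eta=\lambda_ih_{k-1}$, so that $0<s\le\eta\le1$. Since $(1-\eta)(e^s-1)\le1-e^{-s}\le s$,

$$\pi_{ik}e^{\xi_*}\le e^s(1-\eta)\le1-\eta+s .$$

Thus $Q(\pi_{ik})\ge\Lambda(\xi_*+\eta-s)=\Lambda\lambda_it_k$. □

**Theorem 4** *i) If $\rho^2\le\tau^{n-1}$, the rule stops for every gradient iteration with short steps on every finite dimensional strongly convex quadratic whose Hessian has at most $n$ distinct eigenvalues.*

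*ii) If $\rho^2>\tau^{n-1}$, then for each $L$ there are a strongly convex quadratic on $\mathbb R^n$ with $L$-Lipschitz gradient and a nonstationary $x_0$ such that the rule stops on no gradient iteration from $x_0$ with steps at most $1/L$.*

**Proof.** Put $W_i=\sum_{l\ge i}\omega_l$, so that $W_1=1$ and $W_{n+1}=0$.

i) We may assume that there are exactly $n$ eigenvalues. We may also assume $K\ge2$, since $\cos\theta_1=1$. Call $i$ *fast* if $\lambda_it_{K-1}\ge\xi_*$.

For a fast $i$, the index $k$ of Lemma 2 is less than $K$, so (8) holds there. The terms of (8) preceding the $i$-th are nonpositive. Hence $-\Lambda\omega_i+\varepsilon W_{i+1}>0$, that is, $W_{i+1}>\tau W_i$.

In particular $n$ is not fast. Let $l$ be the first index that is not fast. Then $W_l\ge\tau^{l-1}$. If $l=n$, (9) gives $\cos^2\theta_K\ge\tau^{n-1}$.

Suppose $l<n$, and take $k=K-1$. The fast indices contribute nonpositively to (8). For $i\ge l$ we have $\psi_{ik}\ge\psi(\lambda_it_k)\ge\Lambda/\beta$, so

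$$\psi_{ik}(\pi_{ik}-\beta)=\psi_{ik}\left(\varepsilon\pi_{ik}-\beta(1-\pi_{ik})\right)\le\varepsilon\pi_{ik}-\Lambda(1-\pi_{ik}).$$

Thus (8) implies $\sum_{i\ge l}\omega_i\pi_{i,K-1}>\tau W_l\ge\tau^{n-1}$. Since $\psi_{iK}\ge\pi_{i,K-1}$, (9) again gives $\cos^2\theta_K\ge\tau^{n-1}$. Lemma 1 completes the proof.

ii) Here $n\ge2$. Choose $\tau'>\tau$ with $(\tau')^{n-1}<\rho^2$, and take

$$W_i=(\tau')^{i-1},\qquad\lambda_i=\delta^i,\qquad i=1,\dots,n. \tag{12}$$

Suppose that, for a sequence $\delta\to0$, some choice of steps produces an acceptable $x_k$. The steps and $k$ may depend on $\delta$. Pass to a subsequence with $\lambda_it_k\to\xi_i\in[0,\infty]$ for every $i$. The bounds

$$e^{-\lambda_it_k/(1-\delta)}\le\pi_{ik}\le e^{-\lambda_it_k}$$

show that $\pi_{ik}\to e^{-\xi_i}$ and $\psi_{ik}\to\psi(\xi_i)$, where $\psi(\infty)=0$.

If $\xi_{n-1}<\infty$, let $i$ be the first index with $\xi_i<\infty$. Then $\xi_l=0$ for $l>i$, and the sum in (8) tends to

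$$\omega_iF(\xi_i)+\varepsilon W_{i+1}\ge W_i\left(\varepsilon\tau'-\Lambda(1-\tau')\right)>0 .$$

This contradicts the $\beta$-condition.

If $\xi_{n-1}=\infty$, then for $i<n$,

$$\frac{\psi_{ik}}{\psi_{nk}}\le\frac{1+\lambda_nt_k}{\lambda_{n-1}t_k}\to0 .$$

By (9), $\cos^2\theta_k\to\omega_n<\rho^2$. This contradicts the $\rho$-condition. □

### 2.3 Other Inner Methods

Suppose the inner method is steepest descent with its own Wolfe search, with parameters $(\alpha,\beta')$. If $\beta'\le\beta$, the first iterate is acceptable and only one direction is used. Every looser search can fail.

**Theorem 5** *Let $\beta<\beta'<1$. For every $\rho$ there are a finite dimensional strongly convex quadratic and a gradient iteration converging to its minimizer such that each step satisfies Wolfe's conditions with parameters $(\alpha,\beta')$ at its own starting point, but the rule never stops.*

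**Proof.** Use (12) with $\beta<\tau'<\beta'$, and $n$ so large that $(\tau')^{n-1}<\rho^2$. Take $h_{i-1}=1/\lambda_i$ for $1\le i<n$, and $h_k=(1-\tau')/\lambda_n$ for $k\ge n-1$. Let $d_i$ be the component of $d$ in the sum of the eigenspaces $i,\dots,n$.

For $1\le k<n$, the first $k$ components of $v_k$ vanish. As $\delta\to0$ we have $v_k\to d_{k+1}$ and $\lambda_kx_k\to d_k$. Hence

$$\frac{\langle v_k,x_k\rangle}{a_k}\to\tau',\qquad c_k:=\frac{\langle v_k,v_{k-1}\rangle}{\|v_{k-1}\|^2}\to\tau' .$$

For small $\delta$, these iterates fail the $\beta$-condition.

For $k\ge n$ we have $v_k=\tau'v_{k-1}$, so $c_k=\tau'$ and the iteration converges. Moreover

$$\lambda_nx_k-\left(1-(\tau')^{k-n+1}\right)d_n\to0$$

uniformly in $k\ge n$. Hence $\cos^2\theta_k\to W_n<\rho^2$ uniformly, and these iterates fail the $\rho$-condition.

Finally, on a quadratic the inner Wolfe conditions are $c_k\le\beta'$ and $(1+c_k)/2\ge\alpha$. Both hold for small $\delta$. □

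On the positive side, an exponent larger than 2 holds for general descent methods, provided that the last step may be shortened. Hypothesis (13) below holds, with $c=\alpha'\rho'$, when each inner step satisfies its own $\rho'$- and $\alpha'$-conditions.

**Theorem 6** *Let $X$ be a normed space, with gradients measured in the dual norm, and let $f\in\mathcal F_{\mu,L}$. Suppose that $x_1\ne x_0$, that $\liminf\|\nabla f(x_k)\|=0$, and that for some $0<c\le1$,*

$$f(x_k)-f(x_{k+1})\ge c\,\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|\qquad\text{for all }k. \tag{13}$$

*Put $\gamma=c\beta$. If $\rho\le\frac c2(4\kappa)^{-(1-\gamma)/(2-\gamma)}$, the polygon through the iterates contains an acceptable point.*

**Proof.** By convexity, (13) also holds for shortened steps. Along the polygon, strong convexity gives $0\le D\le a-r^2/(2\kappa)$, so $r\le2\kappa\cos\theta$.

The iterates are thus bounded, and $a_k\ge D_1>0$ for $k\ge1$. Hence some iterate satisfies the $\beta$-condition. That condition fails on the first segment near $0$. Take the first point of the polygon after $0$ at which it holds, and relabel that point $x_K$. There $D_K\ge\langle v_K,x_K\rangle=\beta a_K$, so the $\alpha$-condition holds.

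Put $R_k=\max_{i\le k}r_i$, and let $k<K$. If $R_k<1/2$, then $\|v_i\|\ge1/2$ for $i\le k$, so $D_{k+1}\ge cR_{k+1}/2$. Otherwise, $\|v_k\|\ge\beta D_k/R_k$ and (13) give

$$D_{k+1}\ge D_k\left(1+\gamma\frac{R_{k+1}-R_k}{R_k}\right)\ge D_k\left(\frac{R_{k+1}}{R_k}\right)^\gamma .$$

By induction, $D_K\ge\frac c4\min\{2R_K,(2R_K)^\gamma\}$. Since $R_K\ge r_K$,

$$\cos\theta_K\ge\frac{D_K}{r_K}\ge\frac c2\min\left\{1,(4\kappa\cos\theta_K)^{\gamma-1}\right\}.$$

This implies $\cos\theta_K\ge\frac c2(4\kappa)^{-(1-\gamma)/(2-\gamma)}$. □

## 3 APPLICATION TO OPTIMAL CONTROL PROBLEMS

### 3.1 Termination on Every Mesh

We take the unconstrained problem of [4] with linear dynamics:

$$\min J(u)=\varphi(x(1)),\qquad\dot x=Ax+Bu,\quad x(0)=\hat x_0\in\mathbb R^n,\quad u(t)\in\mathbb R^m .$$

Let $J_N$ be its Euler discretization on $N$ intervals. We implement step 5.2b of [4] by applying the gradient method with short steps to $J_N$, from a nonstationary control, until an iterate is acceptable. As before, short steps refer to a given Lipschitz bound $L$ for $\nabla J_N$.

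**Theorem 7** *i) If $\rho^2\le\tau(\beta)^{n-1}$ and $\varphi$ is a convex quadratic that is bounded below, this inner iteration stops for all $A$, $B$, $m$ and $N$.*

*ii) If $\rho^2>\tau(\beta)^{n-1}$, there are a problem of this kind with $n$ states, a starting control and a bound $L$ for which it stops on no mesh.*

*iii) If $\varphi$ is only required to be strongly convex with Lipschitz gradient, the failure in ii) occurs with $n=m=2$ for every choice of $\rho,\alpha,\beta$.*

**Proof.** We identify control sequences with step functions and use the $L_2$ scalar product. It is a multiple of the Euclidean one, so the three conditions are unchanged.

i) The function $J_N$ is a convex quadratic whose Hessian $H$ has rank at most $n$. Since $J_N$ is bounded below, all its gradients lie in the range of $H$. The iteration stays in a translate of that range, on which $J_N$ is strongly convex. Theorem 4 i) applies.

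ii), iii) Take $\dot x=u$ and $\hat x_0=0$. Let $\varphi$ be the function of Theorem 4 ii) or of Theorem 2 respectively, with $x_0=0$ and the same $L$. Euler's scheme is exact on step functions:

$$J_N(u)=J(u)=\varphi\left(\int_0^1u\,dt\right).$$

The gradient is the constant function $\nabla\varphi(\int_0^1u\,dt)$. Starting from $u=0$, the iterates are therefore constant functions, whose values are the gradient iterates for $\varphi$. None is acceptable, whatever $N$ is. □

**Remark 2** The two parameter sets listed in [4, Remark 2] behave quite differently.

- For $(\rho,\alpha,\beta)=(\frac12,\frac1{10},\frac9{10})$, we have $\tau\approx0.779$, so Theorem 7 i) applies exactly when $n\le6$. The two exponents are $11$ and about $27$. Theorem 1 guarantees termination for $\kappa\le1200$. For quadratics with a constant step, Theorem 3 guarantees it for $\kappa\le3\cdot10^7$.
- For $(\rho,\alpha,\beta)=(\frac34,\frac1{100},\frac7{10})$, we have $\tau\approx0.453<\rho^2$. Failure is then possible with two states and a quadratic cost.

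### 3.2 Final Remarks

1) The examples leave the convergence theorems of [4] untouched, since those concern steps that have been found. They show that the second implementation in [4, Remark 3] may never find one, even when there is no discretization error.

2) For short steps on $\mathcal F_{\mu,L}$, summing (3) gives $a_k\ge D_k\ge\|v_k\|r_k$, that is,

$$\|\nabla f(x_k)\|\le\cos\theta_k\,\|\nabla f(x_0)\| .$$

The angle test can therefore fail only after the gradient norm has dropped below $\rho$ times its initial value. If that reduction is accepted as a second exit, the inner iteration ends by index $K$, for every $\kappa$.

3) We have not determined the sharp exponent for the class of methods in Theorem 6.

## References

[1] Bolte, J., E. Pauwels, Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999 (2020).

[2] Diao, R., Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026).

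[3] Drori, Y., M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach. Mathematical Programming, 145 (2014), 451-482.

[4] Gómez, J.A., M. Romero, Global convergence of multidirectional algorithms for unconstrained optimization in normed spaces. ICIMAF, Havana.

[5] Kantorovich, L.V., Functional analysis and applied mathematics. Uspekhi Matematicheskikh Nauk, 3, no. 6 (1948), 89-185.

[6] Mahajan, D., N. Agrawal, S.S. Keerthi, S. Sellamanickam, L. Bottou, An efficient distributed learning algorithm based on effective local functional approximations. Journal of Machine Learning Research, 19 (2018).

[7] Nesterov, Yu., Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004).

[8] Teboulle, M., Y. Vaisbourd, An elementary approach to tight worst case complexity analysis of gradient based methods. Mathematical Programming, 201 (2023), 63-96.

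[9] Wen, Z., D. Goldfarb, A line search multigrid method for large-scale nonlinear optimization. SIAM Journal on Optimization, 20 (2009), 1478-1503.

[10] Wolfe, P., Convergence conditions for ascent methods. SIAM Review, 11 (1969), 226-235.
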